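# Nested searches for triobjective integer programming: N nondominated points in O(N^{2/3} log M) passes

Claude

*Autonomous unpublished manuscript*

**Abstract** A criterion space search method solves a sequence of single-objective integer programs (IPs). We call a stretch of this sequence in which the feasible region only shrinks a *pass*, and ask how many passes are needed. For three objectives with integer values in a known range of size $M$, we find all $N$ nondominated points with $(3+\delta)N+O(1)$ IPs in $O(N^{2/3}\log M)$ passes, for any fixed $\delta>0$. Each IP has just two added bound constraints. The exponent $2/3$ is optimal among black-box methods, randomized or not, that minimize nonnegative weighted sums over rectangles, L-shapes, or unions of a bounded number of lower orthants. Such methods need linearly many passes in the worst case if one fixed objective always has the largest weight, if $M$ may be exponential in $N$, or if there are four objectives.

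**Mathematics Subject Classification** 90C29 · 90C10

## 1 Introduction

Many exact methods for multiobjective integer programming hand a long sequence of single-objective integer programs (IPs) to a solver. They are usually compared by the number and the size of these IPs. For a triobjective integer program (TOIP), both are under control: Dächert and Klamroth [4] showed that linearly many small IPs suffice.

The order of the IPs matters as well. When the feasible region of an IP is contained in that of its predecessor, valid inequalities stay valid, infeasible nodes stay infeasible, and the branch-and-bound tree can be kept. The reoptimization techniques of Gamrath et al. [6] are designed for sequences of this kind. Once a constraint is relaxed, deductions that relied on it can no longer be trusted. We call a sequence of consecutive IPs with nested feasible regions a *pass*.

Passes are implicit in the L-shape search method (LSM) of Boland et al. [2]. LSM takes a rectangle from a queue and explores it by minimizing the third objective over ever smaller rectangles and L-shapes. If each of its two-stage searches is carried out as one augmented IP, then each exploration is a pass. On the largest frontier in [2, Table 4], LSM finds 29,193 points while exploring only 4525 rectangles. With two objectives, the $\epsilon$-constraint method needs a single pass. This suggests a question that, to our knowledge, has not been studied: *how many passes does a TOIP require, and do L-shapes reduce that number?*

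Suppose that the objective values are integers in $\{0,\dots,M-1\}$ and that there are $N$ nondominated points. Our contributions are the following.

- We present the *nested search method* (NSM). For any integer $B\ge1$, it solves at most $3N+1+(12N+3)/B$ IPs in at most $30B^{1/3}N^{2/3}\lceil\log_2(M+1)\rceil$ passes. Each IP has two added constraints and no added variables (Theorem 11).
- We consider black-box methods that minimize nonnegative weighted sums over unions of at most $k$ lower orthants, with $k$ fixed. For $M\ge2N$, they need $\Omega(N^{2/3}\min\{N,\log(M/N)\}^{1/3})$ passes in the worst case, even with randomization (Theorem 15). Thus L-shapes, for which $k=2$, do not improve the exponent.
- In the same model, a method that always puts its largest weight on the same objective, as LSM does, needs $\Omega(N)$ passes already for $M=O(N)$. With four objectives, so does every method (Propositions 17 and 18).

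For $M$ polynomial in $N$, NSM appears to be the first method with a bounded number of added constraints and a sublinear number of passes. Our results concern counts of IPs and passes; we make no claim about solver time.

Section 2 gives definitions and basic tools, and Sect. 3 discusses earlier methods. Section 4 presents NSM, and Sect. 5 comments on its implementation. Section 6 proves the lower bounds. Section 7 lists what remains open.

## 2 Preliminaries

We consider the TOIP
$$\min_{x\in\mathcal X}\ z(x)=(z_1(x),z_2(x),z_3(x)),$$
where $\mathcal Y=z(\mathcal X)$ is a nonempty subset of $\{0,\dots,M-1\}^3$ and $M$ is known. Elements of $\mathcal Y$ are *feasible points*. A feasible point $y$ is *nondominated* if no other feasible point $y'$ satisfies $y'\le y$. The set of these points is the *frontier* $\mathcal Y_N$. We put $N=|\mathcal Y_N|$ and $\ell=\lceil\log_2(M+1)\rceil$.

We write $y<u$, and say that $y$ lies *below* $u$, if the inequality is strict in every coordinate. As in [2], $\bar y=(y_1,y_2)$.

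**Definition 1** A *$k$-search* $(\lambda,D)$ is an IP of the form
$$\min\{\lambda^{T}z(x):x\in\mathcal X,\ z(x)\in D\}.$$
Here $\lambda\ge0$, $\lambda\ne0$, and the *region* $D$ is a union of at most $k$ lower orthants $\{y:y\le u\}$. Entries of $u$ may be infinite.

The searches over boxes and rectangles in [2] are 1-searches. Those over L-shapes are 2-searches.

**Definition 2** A *pass* is a sequence of consecutive searches in which each region is contained in the preceding one. The passes of a run are counted by starting a new pass exactly when this containment fails.

The basic operation of NSM is the *probe* of a vector $u\in\mathbb Z^3$. It *succeeds* if some feasible point lies below $u$, and it then supplies a nondominated point below $u$. Otherwise it *fails*. A probe can be carried out in any *direction* $i\in\{1,2,3\}$ by the 1-search
$$\min\Big\{3Mz_i(x)+\sum_{j=1}^3z_j(x):\ x\in\mathcal X,\ z_j(x)\le u_j-1\text{ for }j\ne i\Big\}.\tag{1}$$

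**Proposition 3** *If some feasible point lies below $u$, then every optimal point of (1) is nondominated and lies below $u$.*

*Proof* All weights are positive and the added constraints are upper bounds, so an optimal point is nondominated. The sum of the objectives varies by less than $3M$. Hence an optimal point minimizes $z_i$ subject to the constraints, and its $i$th coordinate is less than $u_i$. □

The freedom to choose directions makes large batches of probes cheap. The next proof adapts Seidenberg's argument [11] for the Erdős–Szekeres theorem [5].

**Proposition 4** *Any $m$ given probes can be ordered, and assigned directions, so that they split into at most $\frac32m^{2/3}$ passes, each with a fixed objective.*

*Proof* Sort the probes by each coordinate, breaking ties arbitrarily, to obtain three linear orders. An *$i$-chain* is a sequence that decreases in both orders other than the $i$th. Carried out in direction $i$, it is a pass.

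Label each probe with the lengths of the longest 1-chain, 2-chain and 3-chain ending at it. For any two probes, two of the three orders agree. Thus, for some $i$, one of the probes extends every $i$-chain ending at the other. The labels are therefore distinct, and some chain has at least $m^{1/3}$ elements.

Removing this chain lowers $m^{2/3}$ by at least $\frac23m^{-1/3}m^{1/3}=\frac23$, by the mean value theorem. Repeat until no probe remains. □

For $S\subseteq\mathcal Y$ and $v\in\{1,\dots,M\}^2$, define the *height*
$$h_S(v)=\min\big(\{M\}\cup\{y_3:y\in S,\ \bar y<v\}\big).$$
For a *level* $c\in\{0,\dots,M+1\}$, let
$$\Phi_c(S)=\{v\in\{1,\dots,M\}^2:h_S(v)\ge c\}.$$
This set is closed downward in the grid. Its maximal elements are the *corners of $S$ at level $c$*. A *true corner* is a corner of $\mathcal Y$ at some level. The following is a form of the known bound on the number of local upper bounds [4, 8].

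**Proposition 5** *There are at most $2N+1$ true corners.*

*Proof* Start with $\{1,\dots,M\}^2$, which has one maximal element. Take the points $y\in\mathcal Y_N$ in nondecreasing order of $y_3$, and each time delete $\{v:v>\bar y\}$. Every nonempty set $\Phi_c(\mathcal Y)$ occurs in this process. An element $v$ that becomes maximal through a deletion has $v_1=y_1$ or $v_2=y_2$, and there is at most one of each kind. □

As an example, let $M=5$ and $\mathcal Y=\{(1,4,0),(2,3,0),(3,2,0),(4,1,0)\}$. The corners at level 5 are $v=(1,5),(2,4),\dots,(5,1)$. The five probes $(v,5)$ take five passes in direction 3, but only one in direction 1.

## 3 Review of existing criterion space search algorithms

### 3.1 Methods with growing IPs

Sylva and Crema [12] exclude the region dominated by each new point with a further disjunction. Their method solves $N+1$ IPs in a single pass. Its last IP has a number of added variables and constraints proportional to $N$.

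### 3.2 Methods with IPs of bounded size

Given initial bounds and $N\ge3$, Dächert and Klamroth [4] need at most $3N-2$ subproblems with a general scalarization, and $2N-1$ with the $\epsilon$-constraint scalarization. The quadrant shrinking method [3] solves at most $3N+1$ IPs. The bound proved for LSM in [2] is quadratic.

LSM, the quadrant shrinking method, the $\epsilon$-constraint variant of [4], and the method of Kirlik and Sayın [7] all give priority to one fixed objective. Proposition 17 shows that they need linearly many passes in the worst case. Tamby and Vanderpooten [13] vary the objective, but we know of no bound on their number of passes beyond their number of IPs.

### 3.3 Reuse of earlier solves

Özlen et al. [10] and LSM skip an IP when a previously solved relaxation determines its answer. Gamrath et al. [6] reuse the branch-and-bound tree when the objective changes or the feasible region shrinks. Tamm et al. [14] warm-start outer approximation along sequences of parameterized problems. These works concern how to benefit from related subproblems. We ask how far the subproblems can be made nested in the first place.

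## 4 The nested search method

### 4.1 High-level description

NSM works in *rounds*. In each round it collects a batch of probes and schedules them by Proposition 4. By Hölder's inequality, $W$ probes in $T$ rounds take at most
$$\tfrac32W^{2/3}T^{1/3}\tag{2}$$
passes. We therefore want $W=O(N)$ and few rounds.

There are two obstacles. First, points may reveal one another in a long sequence. NSM shortens such sequences by bisecting the levels and, within a level, bisecting rectangles. Coordinatewise divide and conquer goes back to Kung et al. [9], and rectangles are also halved in [1]. Since bisection costs extra IPs, NSM resorts to it only after $B$ productive probes.

Second, a single unknown point may lie below all the probes of a batch, so that a large batch makes little progress. NSM prevents this by determining the height at the lower left vertex of each rectangle before exploring it.

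### 4.2 Detailed description

NSM maintains a growing set $K\subseteq\mathcal Y_N$, initially empty. It marks a vector $v$ as *closed* only after establishing that $h_K(v)=h_{\mathcal Y}(v)$. Unmarked vectors are *open*.

Level $c$ is *complete* if all corners of $K$ at that level are closed. Then $\Phi_c(K)=\Phi_c(\mathcal Y)$, and the level stays complete as $K$ grows. Level $M+1$ has no corners and is complete from the start.

**Observation 6** *Let $s=0$, or let $s\le M$ be complete. For each $y\in\mathcal Y$ with $y_3<s$, there is $y'\in K$ with $\bar y'\le\bar y$ and $y'_3<s$.*

Indeed, $\bar y+(1,1)$ is not in $\Phi_s(\mathcal Y)=\Phi_s(K)$. Taking $s=y_3+1$ shows that $K=\mathcal Y_N$ once levels $1,\dots,M$ are complete.

The first subroutine minimizes coordinate $i$ below a vector $u$. It uses only probes, so it works whichever directions they are assigned. Let $u[\xi]$ denote $u$ with its $i$th entry replaced by $\xi$, and let
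$$\mu_S=\min\big(\{u_i\}\cup\{y_i:y\in S,\ y<u\}\big).$$
Quantities that depend on $K$ are recomputed before every probe.

**Algorithm 1: MINIMIZE$(u,i)$**

1. Set $\mathit{lo}=0$.
2. Repeat $B$ times: probe $u[\mu_K]$, and return if the probe fails. These probes are *checks*.
3. Probe $u[\xi]$ for $\xi=\lceil(\mathit{lo}+\mu_K)/2\rceil$. If this *bisection probe* fails, set $\mathit{lo}=\xi$. Go to Step 2.

**Proposition 7** *MINIMIZE returns with $\mu_K=\mu_{\mathcal Y}$ after at most $3B\ell$ probes, even if other points join $K$ in the meantime.*

*Proof* For $\xi\le u_i$, the probe $u[\xi]$ succeeds exactly when $\mu_{\mathcal Y}<\xi$, and afterwards $\mu_K<\xi$. Hence $\mathit{lo}\le\mu_{\mathcal Y}\le\mu_K$ throughout, and a failed check proves $\mu_K=\mu_{\mathcal Y}$.

After one successful check, $\mu_K-\mathit{lo}<2^\ell$. Each bisection probe at least halves this integer. After $\ell$ such probes it is zero, and the next check fails. The total is at most $\ell(B+1)+1\le3B\ell$. □

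Now fix levels $s<c<t$, where $t$ is complete and $s$ is zero or complete. We describe how to complete level $c$. Every open corner $v$ of $K$ at level $c$ satisfies
$$c\le h_K(v)<t.\tag{3}$$
Otherwise $v$ would belong to $\Phi_t(K)\subseteq\Phi_c(K)$. It would then be a corner at level $t$, and hence closed.

Define the nonincreasing function
$$g_S(\xi)=\min\big(\{M\}\cup\{y_2:y\in S,\ y_1<\xi,\ y_3<c\}\big)\qquad(0\le\xi\le M),$$
and put $g_S(M+1)=0$. Write $g=g_{\mathcal Y}$, so that $g\le g_K$. The corners of $S$ at level $c$ are the vectors $(\xi,g_S(\xi))$ with $1\le\xi\le M$ and $g_S(\xi)>g_S(\xi+1)$.

A rectangle $R(a,b)=\{v:a\le v\le b\}$ *owns* the corners $v$ of $K$ at level $c$ with $a_1\le v_1<b_1$. Every rectangle that NSM explores has two properties.

- **(R1)** $g_K(a_1)=g(a_1)=b_2$ and $g_K(b_1)=g(b_1)=a_2$.
- **(R2)** If $y\in\mathcal Y$ lies below $(a,t)$, then some $y'\in K$ has $\bar y'<a$ and $y'_3\le y_3$.

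Both persist as $K$ grows. Both hold for the *root rectangle* $R((0,0),(M+1,M))$.

**Algorithm 2: EXPLORE$(R(a,b))$**

1. While the rectangle owns an open corner $v$, but at most $B$ times, probe $(v,h_K(v))$. If this *corner probe* fails, close $v$.
2. If the rectangle owns no open corner, stop.
3. If $b_1-a_1=1$, let $v$ be its open corner. Call MINIMIZE$((v,t),3)$, close $v$, and stop.
4. Set $\xi=\lfloor(a_1+b_1)/2\rfloor$. Call MINIMIZE$((\xi,M,c),2)$ and set $\eta=g_K(\xi)$.
5. Call MINIMIZE$((a_1,\eta,t),3)$ and then MINIMIZE$((\xi,a_2,t),3)$.
6. Create the children $R((a_1,\eta),(\xi,b_2))$ and $R((\xi,a_2),(b_1,\eta))$.

**Proposition 8** *EXPLORE closes vectors correctly, and its children satisfy (R1) and (R2). After the root rectangle and all its descendants have been explored, level $c$ is complete.*

*Proof* A failed corner probe shows that $h_{\mathcal Y}(v)\ge h_K(v)$, and the reverse inequality always holds. In Step 3, if $h_{\mathcal Y}(v)=M$, there is nothing to prove. Otherwise, by (3), this height is attained by a feasible point below $(v,t)$, and Proposition 7 applies. The same proposition shows that Step 4 gives (R1) for the children and Step 5 gives (R2).

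We claim that $g_K=g$ on $[a_1,b_1]$ when an exploration stops without children. In Step 3, this is (R1). For Step 2, let $a_1<\xi\le b_1$. If $g_K(\xi)=g_K(b_1)$, then $g_K(\xi)=g(b_1)\le g(\xi)$. Otherwise, let $\xi'$ be the largest integer with $g_K(\xi')=g_K(\xi)$. Then $\xi\le\xi'<b_1$, and $(\xi',g_K(\xi'))$ is an owned corner. It is closed, so $g_K(\xi)\le g(\xi')\le g(\xi)$. This proves the claim.

Thus the corners owned by a childless rectangle are closed and never change again. The ranges $[a_1,b_1)$ of the childless rectangles partition $[0,M+1)$, so every corner at level $c$ is closed. □

**Algorithm 3: The nested search method**

1. Start with $K=\emptyset$ and the single interval $(s,t)=(0,M+1)$.
2. While some interval has $t-s\ge2$, perform the following *stage*.
   - (a) For each such interval, set $c=\lfloor(s+t)/2\rfloor$ and create a root rectangle. Together, these rectangles form the first *generation*.
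   - (b) Explore all rectangles of the current generation simultaneously, in rounds. When all have finished, their children form the next generation. Continue until a generation is empty.
   - (c) Replace each treated interval by $(s,c)$ and $(c,t)$.
3. Return $K$.

In a round, every unfinished exploration submits its next probe, computed from $K$ as it stands at the start of the round. The probes are ordered by Proposition 4. If, when its turn comes, a probe already has a point of $K$ below it, it is declared successful without solving an IP. Otherwise (1) is solved, and the optimal point joins $K$ if the probe succeeds. Skipping IPs does not break a pass.

We call corner probes and checks *regular*. The next result is the key to bounding their number.

**Proposition 9** *In any round, each feasible point lies below at most two regular probes.*

*Proof* Let $u$ be a regular probe submitted for $R(a,b)$ and levels $s<c<t$. By construction, no point of $K$ lies below $u$ at the start of the round. We first verify that
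$$a\le\bar u\le b,\qquad c\le u_3\le t.\tag{4}$$
For a corner probe, this follows from (R1) and (3). A check in Step 4 has the form $(\xi,g_K(\xi),c)$, and (R1) applies again. A check in Step 3 or 5 has the form $(v,\mu_K)$, where $v\in R(a,b)$ and $v_2\le g(v_1)$. No feasible point lies below $(v,c)$, so $c\le\mu_K\le t$.

Now let $y\in\mathcal Y$ lie below $u$. If $y_3<s$, Observation 6 gives a point of $K$ below $u$. If $\bar y<a$, then (R2) gives such a point. Both are impossible. With (4), we obtain
$$y_3\in[s,t),\qquad\text{and}\qquad y_1\in[a_1,b_1)\ \text{ or }\ y_2\in[a_2,b_2).$$

The ranges $[s,t)$ in a stage are disjoint. Among the rectangles of one level and one generation, the ranges $[a_1,b_1)$ are disjoint, and so are the ranges $[a_2,b_2)$. Hence at most two rectangles qualify, and each submits at most one probe. □

**Corollary 10** *At most $2N$ regular probes succeed, and at most $2N+1$ corner probes fail.*

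*Proof* Charge a successful regular probe to a point of $K$ below it. That point joined $K$ in the same round, so it is charged at most twice by Proposition 9.

A failed corner probe closes an open vector $v$ that is maximal in $\Phi_c(K)$ and belongs to $\Phi_c(\mathcal Y)\subseteq\Phi_c(K)$. Thus $v$ is a true corner. Two corner probes in one round concern different vectors, by ownership within a level and by (3) across levels. Proposition 5 gives the bound. □

**Theorem 11** *For every integer $B\ge1$, NSM returns $\mathcal Y_N$ after solving at most*
$$3N+1+\frac{12N+3}{B}$$
*IPs of the form (1). They split into at most $30B^{1/3}N^{2/3}\lceil\log_2(M+1)\rceil$ passes, each with a fixed objective.*

*Proof* By Proposition 8 and induction, levels $1,\dots,M$ are complete after at most $\ell$ stages. Hence $K=\mathcal Y_N$.

Let $\alpha$ and $\beta$ be the numbers of successful corner probes and successful checks, so that $\alpha+\beta\le2N$. An exploration calls MINIMIZE only after $B$ corner probes, and then at most three times. Each call contains exactly one failed check. Each bisection probe follows $B$ successful checks of its own. Failed checks and bisection probes therefore number at most
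$$\frac{3(\alpha+2N+1)+\beta}{B}\le\frac{12N+3}{B}.$$
Every IP solved for a successful probe adds a new point to $K$, so there are $N$ of them. Adding the failed probes gives the bound on the number of IPs.

The number of submitted probes is $W\le4N+1+(12N+3)/B\le20N$. An exploration takes at most $B+9B\ell\le10B\ell$ rounds, and a stage has at most $\ell+1\le2\ell$ generations. The number of rounds is thus $T\le20B\ell^3$. Substituting in (2) gives the bound on the number of passes. □

Since $N\le M^2$, the choice $B=\ell$ gives $(3+o(1))N$ IPs in $O(N^{2/3}\log^{4/3}M)$ passes as $N\to\infty$.

## 5 Implementation issues

NSM need not visit all $M$ levels. If $\Phi_s(K)=\Phi_t(K)$, every level between $s$ and $t$ is already complete, and the interval can be dropped. Any other interval has $t=M+1$, or its range $[s,t)$ contains the third coordinate of a nondominated point. A stage therefore treats at most $N+1$ intervals. Longest chains can be found by dynamic programming, so the work outside the solver is polynomial in $N$ and $\log M$.

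Within each pass of Theorem 11 the objective is fixed, so dual bounds also remain valid. If the previous optimal solution is still feasible, or if the previous IP was infeasible, no solve is required, as in [2, 10].

The weight $3M$ in (1) may be numerically inconvenient. One can instead minimize $z_i$ alone and apply the second-stage IP of [2] after each success. This adds $N$ IPs, which lie outside the passes counted in Theorem 11.

## 6 Lower bounds

Fix $k\ge1$. In this section, a *method* knows $M$ and learns about the instance only through $k$-searches. A search reports infeasibility or returns an optimal point in criterion space. We let it return the lexicographically smallest one, which is nondominated. A method may change $\lambda$ within a pass and may be randomized, but it must always return the correct frontier.

We specify instances by their sets $\mathcal Y$. Any nonempty finite set of integer points arises from a binary program with one variable per point and the constraint that the variables sum to one.

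### 6.1 Cubes separated by walls

Let $e^q$ be the $q$th unit vector. Let $d^i$ have entry $1$ in position $i$ and $-1$ elsewhere. Consider an axis-parallel cube with center $o$ and radius (half the side length) $5nr$. Its *$i$-division of order $n$* consists of

- the *subcubes* $Q_j$ with center $o+jrd^i$ and radius $r/4$, for $0\le j\le n-1$, and
- the points $w^{j,q}=o+(j+\frac12)rd^i-4nre^q$, for $0\le j\le n-2$ and $q\ne i$, which we call *walls*.

All of these lie in the divided cube. A search has *class $q$* if $\lambda_q$ is a largest entry of $\lambda$. It may have more than one class.

**Proposition 12** *An $i$-division has the following properties.*

*(a) If $y$ is in a subcube, and $y'$ is a wall or a point of another subcube, then $y'\not\le y$.*

*(b) Suppose that a $k$-search of class $q\ne i$ has a region that meets more than $k$ subcubes. Then the region contains a wall whose objective value is less than that of every point of every subcube.*

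*Proof* (a) Two subcubes are strictly ordered one way in coordinate $i$ and the opposite way in the other coordinates. Now let $y\in Q_{j'}$ and $y'=w^{j,q}$. If $j'\le j$, then $y_i<y'_i$. If $j'>j$, then $y$ is smaller than $y'$ in the coordinate other than $i$ and $q$.

(b) One of the orthants $\{y:y\le u\}$ meets two subcubes $Q_j$ and $Q_{j'}$ with $j<j'$. Then $u_i\ge o_i+(j+\frac34)r$, and $u_p\ge o_p-(j+\frac14)r$ for $p\ne i$. The orthant therefore contains $f=o+(j+\frac12)rd^i$, and hence $w^{j,q}$. Every point $y$ of a subcube satisfies $\|y-f\|_\infty\le nr$, so
$$\lambda^Ty\ge\lambda^Tf-3nr\lambda_q>\lambda^Tf-4nr\lambda_q=\lambda^Tw^{j,q}.\qquad\square$$

Our instances arise from one cube by repeated divisions. Their feasible points are all the walls, together with the centers of some undivided cubes.

A search $(\lambda,D)$ *reaches* a cube $Q$ in this hierarchy if some $y\in Q\cap D$ satisfies $\lambda^Ty\le\lambda^Tw$ for every wall $w\in D$ created by dividing a proper ancestor of $Q$. This does not depend on what lies inside $Q$. A search that reaches $Q$ also reaches the ancestors of $Q$.

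**Observation 13** *If a search does not reach $Q$, its answer is unaffected by adding or deleting feasible points inside $Q$. On an instance with at least one wall, a method must therefore reach every undivided cube.*

The first statement holds because every point of $Q\cap D$ is beaten by a wall outside $Q$. For the second, Proposition 12(a) shows that the center of an undivided cube is nondominated whenever it is feasible. Adding or deleting it changes the frontier. All centers in our instances will be integral.

A *block of order $n$* is obtained by applying a 1-division to a cube, a 2-division to each subcube, and a 3-division to each resulting cube, all of order $n$. This imitates the product construction showing that the Erdős–Szekeres bound is sharp. The walls extend its effect to unions of orthants and changing objectives.

A block has $n^3$ smallest cubes, called *cells*, and $2(n-1)(1+n+n^2)=2(n^3-1)$ walls. The radius of a cell is that of the original cube divided by $(20n)^3$.

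**Proposition 14** *In one pass, the searches of a class $q\ne i$ reach at most $k$ subcubes of any $i$-division. A pass reaches at most $3k^2n$ cells of any block of order $n$.*

*Proof* Take the first search of class $q$ in the pass that reaches a subcube of the division. By Proposition 12(b), its region meets at most $k$ subcubes. All later regions are contained in this one, which proves the first statement.

In a block, this restriction applies to two of the three layers of divisions. Thus each of the three classes reaches at most $k^2n$ cells. □

### 6.2 Three objectives

**Theorem 15** *For every $k$ there is $\gamma_k>0$ with the following property. For all $N\ge1$ and $M\ge2N$, and every method using $k$-searches, there is an instance with at most $N$ nondominated points on which the expected number of passes is at least*
$$\gamma_k\,N^{2/3}\min\{N,\log_2(M/N)\}^{1/3}.$$

*Proof* Put
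$$\Lambda=\min\{N,\log_2(M/N)\},\qquad A=(60k)^3,\qquad C=24000A,\qquad\gamma_k=\frac1{23k^2C}.$$
If $N<C$, the claimed bound is less than one, and at least one search is needed. Otherwise let
$$\Delta=\max\{1,\lfloor\Lambda/C\rfloor\},\qquad n=\big\lfloor(N/(C\Delta))^{1/3}\big\rfloor\ge1.$$

*The instance.* Take the cube $[0,2\rho]^3$ with $\rho=(20n)^3A^\Delta$, and form a block of order $n$ in it. Treat each of its cells $Q^0$ independently as follows. For $j=1,\dots,\Delta$, form a block of order $3k$ in $Q^{j-1}$, and choose one of its $27k^3$ cells uniformly at random as $Q^j$. The feasible points are all the walls and the centers of the cubes $Q^\Delta$.

The smallest cubes have radius one, so all centers and walls are integral. The number of feasible points is at most
$$2n^3+n^3(54k^3\Delta+1)\le C\Delta n^3\le N.$$
Their coordinates are less than $M$, because
$$3\rho=Cn^3A^{\Delta-1}\le NA^{\Lambda/C}\le N2^\Lambda\le M.$$

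*The number of passes.* By averaging, as in Yao's principle [15], it suffices to bound the expected number of passes of a deterministic method on this random instance. Fix $Q^0$ and $j$. We claim that, with probability at least $2/3$, some pass reaches $Q^{j-1}$ but not $Q^j$.

Condition on $Q^1,\dots,Q^{j-1}$ and on all choices outside $Q^0$. Deleting the feasible points inside $Q^j$ gives a reference instance that does not depend on the choice of $Q^j$. In the run on the reference instance, consider the first pass that reaches $Q^{j-1}$, which exists by Observation 13. No earlier pass reaches a cell of the block in $Q^{j-1}$. By Proposition 14, this pass reaches at most $9k^3$ of those cells.

With probability at least $2/3$, $Q^j$ is not among them. In that case, by Observation 13, the actual run agrees with the reference run through the end of this pass, and also in its choice of the next search. The same pass therefore occurs in the actual run, which proves the claim.

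Passes obtained for different $j$ are distinct, and all of them reach $Q^0$. Hence each of the $n^3$ cells $Q^0$ is reached by at least $2\Delta/3$ passes in expectation. A pass reaches at most $3k^2n$ of these cells. Using $n\ge\frac12(N/(C\Delta))^{1/3}$ and $\Delta\ge\Lambda/(2C)$, the expected number of passes is at least
$$\frac{2\Delta n^2}{9k^2}\ge\frac{\Delta^{1/3}(N/C)^{2/3}}{18k^2}\ge\gamma_kN^{2/3}\Lambda^{1/3}.\qquad\square$$

For $M\ge N2^N$ the bound is linear in $N$. Thus some dependence on $M$ in Theorem 11 is unavoidable. It disappears if the frontier only has to be verified.

**Corollary 16** *Suppose that the $N$ points of the frontier are given and known to be feasible. For fixed $k$, the worst-case number of passes of $k$-searches needed to verify that they form the frontier is $\Theta(N^{2/3})$.*

*Proof* Let $K$ be the given set. Probe $(v,h_K(v))$ for every corner $v$ of $K$ at any level. All these probes fail, so every level is complete, and Observation 6 certifies the frontier. By Propositions 4 and 5, this takes at most $\frac32(2N+1)^{2/3}$ passes.

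Conversely, let $\mathcal Y$ be the set of $2(n^3-1)$ walls of a block of order $n\ge2$ with cells of radius one. By Observation 13, all $n^3$ cells must be reached, even if the walls are known in advance. By Proposition 14, this takes at least $n^2/(3k^2)$ passes. □

### 6.3 A fixed objective, and four objectives

**Proposition 17** *Suppose that all the $k$-searches of a method have a common class $q$, fixed in advance. For every $n\ge2$, there is an instance with $M=40n+1$ and at most $2(n-1)$ nondominated points on which the method uses at least $n/k$ passes.*

*Proof* Choose $i\ne q$, and let $\mathcal Y$ be the set of walls of the $i$-division of order $n$ of $[0,40n]^3$. Every subcube must be reached, and each pass reaches at most $k$ of them. □

Both $z_3$ and $z_1+z_2+z_3$ have class 3, as does every positive combination of them. Proposition 17 therefore covers LSM, started from the given bounds, in both its two-stage and its augmented form. It covers the other methods with a fixed objective in Sect. 3.2 in the same way.

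The definitions of this section extend directly to four objectives.

**Proposition 18** *For every $n\ge2$, there is an instance with four objectives, $M=48n+1$ and at most $4(n-1)$ nondominated points on which every method using $k$-searches needs at least $n/k$ passes.*

*Proof* Let $o$ be the center of $[0,48n]^4$, let $r=4$, and let $d=(1,1,-1,-1)$. Take subcubes of radius one centered at $o+jrd$ for $0\le j\le n-1$. Let $\mathcal Y$ consist of the walls
$$o+(j+\tfrac12)rd-5nre^q,\qquad 0\le j\le n-2,\quad 1\le q\le4.$$
Proposition 12(a) still holds, because $d$ has entries of both signs outside any position $q$. The proof of Proposition 12(b) now applies to every class, with $3nr$ and $4nr$ replaced by $4nr$ and $5nr$. As in Proposition 14, a pass reaches at most $k$ of the $n$ subcubes, and all of them must be reached. □

## 7 Conclusion

For black-box methods using $k$-searches with fixed $k$, and polynomially bounded objective values, the worst-case number of passes depends sharply on the number of objectives. It is one for two objectives, $N^{2/3}$ up to a logarithmic factor for three, and at least linear for four. With three objectives, a sublinear bound requires changing which objective has priority. Replacing rectangles by L-shapes does not affect the exponent.

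Two theoretical questions remain. First, for $N^2\le M\le N^{O(1)}$, our bounds differ by a factor of order $(\log M)^{2/3}$. Second, NSM solves about $3N$ IPs, whereas about $2N$ suffice when passes are not counted [4]. We do not know whether $(2+o(1))N$ IPs of the form (1) can be combined with a sublinear number of passes.

The constants in Theorem 11 are too large to imply a gain on instances of the sizes studied in [2]. Whether scheduling by Proposition 4 saves time with a reoptimizing solver is a matter for experiment.
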